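# Hidden Dependence and Local Misspecification in Mixture Models: A Limit Experiment and Exact Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation in mixture models when the unobservables depart from an i.i.d. reference specification, either through their marginal distribution or through dependence of an unknown pattern. The departures are local: sample averages of the unobservables fluctuate at the root-$n$ rate. For smooth models in which outcomes measure the unobservables with enough noise, we show that the unordered sample converges to a linear model with Gaussian noise, whatever the departure. In such models, hidden clusters of bounded size cannot be detected consistently, and we obtain the exact efficiency bound whenever the fluctuations are asymptotically centered normal. Under smoothness alone, we derive the local asymptotic minimax mean squared error, among all estimators, over unknown networks of given average degree and over relative entropy balls of fixed radius. For common parameters, a suitably tuned minimum-MSE estimator of Bonhomme and Weidner (2022) attains it.

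## 1 Introduction

A random-effects likelihood assumes that the unobservables follow a given distribution, and that they are independent across units. The second assumption is often as doubtful as the first. Households have relatives in the sample, firms share suppliers, and the data rarely say who is related to whom.

Bonhomme and Weidner (2022, BW hereafter) relax the first assumption. They allow the mixing distribution to lie in a neighborhood of size $\epsilon$, with $\epsilon n$ converging to a constant, and derive a Tikhonov-regularized estimator that minimizes worst-case mean squared error (MSE). Their analysis maintains independence, and their optimality result is confined to regular asymptotically linear estimators. They raise the question of whether that restriction can be removed.

In this paper, we relax both assumptions and leave the form of the estimator unrestricted. The difficulty is that the likelihood no longer factors. With hidden clusters, it is a sum over all groupings of the sample. A good estimator might try to reconstruct the groups, or at least to learn their size.

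Our first result shows that nothing can be gained in this way. It applies to smooth models in which the $\chi^2$-information between outcome and unobservable is finite, and no non-constant function of the unobservable is observed exactly. Given the unobservables, the likelihood of the unordered sample is asymptotically Gaussian, and it depends on them only through their empirical process (Theorem 1). This covers clusters, sparse networks, short-range spatial correlation and the neighborhoods of BW. Two departures whose empirical processes have the same limit generate samples that merge in total variation.

Our second result, for the same models, is the efficiency bound under any hidden departure that obeys a centered central limit theorem (Theorem 2). In particular, suppose the mixing distribution is a Dirichlet process with mass $1/\epsilon$ centered at the reference. Then the BW estimator of an average effect is efficient among all estimators, for every symmetric bowl-shaped loss.

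Our third result needs only smoothness. We compute the exact local asymptotic minimax MSE over two neighborhoods (Theorem 3). The first contains all dependence patterns with correct marginals in which a unit is related to at most $c$ others on average. The second is the Kullback-Leibler neighborhood of BW without the independence requirement. For common parameters, a BW estimator is minimax among all estimators in both. This answers their question positively once dependence is allowed. We do not claim the same for their original neighborhoods, where the bounded normal mean problem indicates that nonlinear estimators can do better (Donoho, 1994).

**Related work and outline.** Local misspecification is studied by Rieder (1994) and Armstrong and Kolesár (2021), among others. Entropy neighborhoods of joint distributions are central to Hansen and Sargent (2008). Levy and Nikoukhah (2004) solve the associated least-squares problem in Gaussian models, where the worst case inflates a variance, as it does here. Adusumilli (2026) and Andrews, Li and Shang (2026) penalize the entropy of the distribution of the observed sample. They find that standard efficient estimators remain optimal when the misspecification is otherwise unrestricted, and the latter paper also treats moment constraints. Here only the unobservables are misspecified, and maximum likelihood is generally suboptimal. Lee, Mukherjee and Mukherjee (2025) obtain efficiency results for a Gaussian mixture whose labels follow an Ising model. Strasser (1996) studies efficiency with nonrandom incidental parameters.

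Our proof builds on work on permanents. Han and Niles-Weed (2024) write the second moment of the likelihood of a shuffled sample as a permanent and bound it spectrally. The domination step of our Lemma A1 adapts their bound. Determinantal approximations to permanents appear in McCullagh (2014) and Tripathi (2026), who also uses complex Gaussian representations. Harchaoui, Liu and Pal (2020) and Jiao, Wu and Xu (2025) analyze two unmatched i.i.d. samples under operator conditions like ours. What we add is the expansion of the likelihood under arbitrary local joint distributions of the unobservables, and the efficiency theory that follows.

Section 2 describes the framework, the limit experiment and the efficiency bound. Section 3 applies them to specific neighborhoods. Section 4 discusses the interpretation of $\epsilon$, and Section 5 concludes. Proofs are in the appendix.

## 2 Framework of analysis

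### 2.1 Setup

Given unobservables $A_1,\dots,A_n$, the outcomes $Y_1,\dots,Y_n$ are independent, and $Y_i$ has distribution $g_\theta(\cdot\mid A_i)$. The parameter $\theta$ is finite-dimensional, and all spaces are standard Borel. In the reference model, the $A_i$ are i.i.d. with distribution $\pi$, so that $Y_i$ has distribution $f_\theta=\int g_\theta(\cdot\mid a)\,\pi(da)$. We take the unobservables to be standardized, so parameters of their distribution, such as a mean and a variance, are part of $\theta$. Effects of interest are averages of a known function $\Delta_\theta(a)$, and $\delta(\theta)=\int\Delta_\theta\,d\pi$.

We fix an interior point $\theta_*$ and consider local values $\theta_*+t/\sqrt n$. Objects without a subscript $\theta$, including $\mathbb E$ and $\mathrm{Var}$, refer to the reference model at $\theta_*$. Ratios of distributions denote densities.

**Assumption 1 (smoothness).** As $\theta\to\theta_*$:

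(i) $f_\theta\ll f$ and $f_\theta/f=1+(\theta-\theta_*)'s+o(|\theta-\theta_*|)$ in $L^2(f)$, with $\mathbb E[s(Y)s(Y)']$ non-singular.

(ii) $\int\|g_\theta(\cdot\mid a)-g(\cdot\mid a)\|_{\rm TV}\,\pi(da)\to0$.

(iii) $\Delta_\theta\to\Delta$ in $L^2(\pi)$, and $\delta(\theta)$ is differentiable at $\theta_*$ with gradient $\nabla\delta$.

Let $\mathcal H$ be the space of mean-zero functions in $L^2(f)$. For $h\in\mathcal H$, let $\bar h(a)=\mathbb E[h(Y)\mid A=a]$, and define
$$(Hh)(y)=\mathbb E[\bar h(A)\mid Y=y].$$
Then $\langle h,Hh\rangle=\mathrm{Var}\,\bar h(A)$ and $\langle h,(I-H)h\rangle=\mathbb E\,\mathrm{Var}(h(Y)\mid A)$.

**Assumption 2 (noisy measurement).**

(i) For $\theta$ near $\theta_*$ and all $a$, $g_\theta(\cdot\mid a)\ll f$ and $v_\theta(a):=g_\theta(\cdot\mid a)/f-1$ belongs to $\mathcal H$. Moreover, $\mathbb E\|v(A)\|^2<\infty$, and $\mathbb E\|v_\theta(A)-v(A)\|^2\to0$ as $\theta\to\theta_*$.

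(ii) If a function of $Y$ is almost surely equal to a function of $A$, then it is almost surely constant.

Under part (i), $\bar h(a)=\langle h,v(a)\rangle$, and $H=\mathbb E[v(A)\otimes v(A)]$ has finite trace. Let $(\psi_k)$ be an orthonormal eigenbasis of $\mathcal H$, with eigenvalues $\lambda_k$. Part (ii) rules out the eigenvalue one, so $\|H\|<1$. For $m\in\mathcal H$ we write $m_k=\langle m,\psi_k\rangle$.

The true joint distribution of $(A_1,\dots,A_n)$ is $Q_n$. For $r\in L^2(\pi)$, let
$$G_n(r)=\frac1{\sqrt n}\sum_{i=1}^n\big(r(A_i)-\mathbb E\,r(A)\big).$$
We call $(Q_n)$ *local* if it is contiguous to a sequence $(Q_n')$, possibly itself, such that for some constant $C$
$$\mathbb E_{Q_n'}\,G_n(r)^2\le C\,\mathrm{Var}\,r(A)\quad\text{for all $n$ and all }r\in L^2(\pi).\tag{1}$$

To express that the pattern of dependence is hidden, in this section the researcher observes the *shuffled sample*: the outcomes in uniformly random order. We denote its distribution by $P_{n,t}$. The minimax results of Section 3 do not assume shuffling.

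**Examples.** Condition (1) holds if each $A_i$ has distribution $\pi$ and $n^{-1}\sum_{i\ne j}\rho_{ij}$ is bounded, where $\rho_{ij}$ is the maximal correlation of $A_i$ and $A_j$. This includes clusters of bounded size, networks of bounded average degree, and random fields with summable maximal correlations. Dependence between related units may be perfect. Any sequence with bounded $\mathrm{KL}(Q_n\|\pi^n)$ is contiguous to $\pi^n$, and hence local. This includes the neighborhoods of BW.

Assumption 2 holds when $Y$ takes finitely many values, with probabilities $g_\theta(y\mid a)$ that are positive and continuous in $\theta$, as in the dynamic panel probit model. It also holds in the cross-sectional probit model, with $A$ the error term, when the covariates are bounded and the index is non-degenerate. In these cases, i.i.d. covariates independent of the unobservables are treated as part of $Y$. $\square$

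### 2.2 Heuristic derivation of the limit experiment

Let $Z_n(h)=n^{-1/2}\sum_ih(Y_i)$, let $Z_n=(Z_n(\psi_k))_k$, and define the $\mathcal H$-valued random variable
$$M_n=\frac1{\sqrt n}\sum_{i=1}^nv(A_i),\qquad\text{so that}\qquad\langle M_n,h\rangle=G_n(\bar h).$$
Given the unobservables, $Z_n(h)$ is a sum of independent terms. Its mean is close to $\langle t's+M_n,h\rangle$, and its variance is close to $\langle h,(I-H)h\rangle$. If $M_n$ converges in distribution to $M$, this suggests the linear model
$$Z_k=\langle t's+M,\psi_k\rangle+\sqrt{1-\lambda_k}\;N_k,\qquad k=1,2,\dots,\tag{2}$$
where the $N_k$ are i.i.d. standard normal and independent of $M$.

This argument only describes sample averages. It leaves open that other statistics, such as the number of close pairs of outcomes, reveal more about the dependence. To exclude this we need the entire likelihood.

### 2.3 Properties of the likelihood

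Given the unobservables, the density of the shuffled sample with respect to $f^n$ is
$$L_{n,t}=\frac1{n!}\,\mathrm{per}\Big[1+v_{\theta_*+t/\sqrt n}(A_j)(Y_i)\Big]_{i,j\le n},$$
where $\mathrm{per}$ denotes the permanent. Its counterpart for the first $J$ coordinates of (2) is
$$\Lambda_J(m,z)=\prod_{k\le J}(1-\lambda_k)^{-1/2}\exp\left\{\frac{z_k^2}2-\frac{(z_k-m_k)^2}{2(1-\lambda_k)}\right\}.$$
If $\mathcal H$ is finite-dimensional, the product stops at its dimension. Let $\mathbb E_n^0$ denote expectation under $Q_n\otimes f^n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $(Q_n)$ be local. Then, for every $\kappa<\infty$,*
$$\lim_{R\to\infty}\limsup_{J\to\infty}\limsup_{n\to\infty}\sup_{|t|\le\kappa}\mathbb E_n^0\Big|L_{n,t}-\min\big\{R,\Lambda_J(t's+M_n,Z_n)\big\}\Big|=0 .$$

This is an approximation in total variation to the joint distribution of unobservables and data. It requires no mixing condition and no limit theorem for the unobservables. Since the approximation involves the data only through $Z_n$, sample averages are asymptotically sufficient.

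**Corollary 1.** *Let the conditions of Theorem 1 hold.*

*(i) For every bounded sequence $t_n$, the distributions $P_{n,t_n}$ and $f^n$ are mutually contiguous.*

*(ii) Let $(\widetilde Q_n)$ be another local sequence, with shuffled distributions $\widetilde P_{n,t}$. If every $G_n(r)$ converges in distribution to the same limit under both sequences, then $\|P_{n,t}-\widetilde P_{n,t}\|_{\rm TV}\to0$ for all $t$.*

Part (i) holds even though $Q_n$ may be singular with respect to $\pi^n$, as happens when members of a cluster share a continuous unobservable. Some noise is needed for this conclusion: if $Y_i=A_i$, ties reveal the clusters.

### 2.4 Efficiency bounds

Let the target $\delta_n(\theta)$ be a measurable function of $\theta$ and of latent variables. These may include variables other than $A_1,\dots,A_n$, provided they are independent of the outcomes given $A_1,\dots,A_n$.

**Assumption 3 (normal fluctuations).** The sequence $(Q_n)$ is local, and there is a latent variable $V_n$ such that, for every $t$,
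$$\sqrt n\,\big(\delta_n(\theta_*+t/\sqrt n)-\delta(\theta_*)\big)=t'\nabla\delta+V_n+o_P(1).$$
For every $r\in L^2(\pi)$, $(G_n(r),V_n)$ converges in distribution to a centered normal vector.

Let $q(r)$ be the variance of the limit of $G_n(r)-V_n$, and define
$$\sigma^2=\min_{h\in\mathcal H}\Big\{\mathbb E\,\mathrm{Var}(h(Y)\mid A)+q(\bar h)\Big\}\quad\text{subject to}\quad\mathbb E[h(Y)s(Y)]=\nabla\delta.\tag{3}$$
We say that $\widehat\delta$ has influence function $h$ if
$$\sqrt n\,\big(\widehat\delta-\delta(\theta_*)\big)=Z_n(h)+o_P(1).\tag{4}$$
A *loss* is an even function $\ell\ge0$ that is non-decreasing on $[0,\infty)$. We write $N$ for a standard normal variable, and $\delta_n$ for the target at the true parameter value.

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold. Then (3) has a unique solution $h_*$.*

*(i) For every loss $\ell$ and every sequence of estimators based on the shuffled sample,*
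$$\lim_{\kappa\to\infty}\liminf_{n\to\infty}\sup_{|t|\le\kappa}\mathbb E_{Q_n,t}\,\ell\big(\sqrt n(\widehat\delta-\delta_n)\big)\ge\mathbb E\,\ell(\sigma N).$$

*(ii) If such an estimator satisfies (4) with $h=h_*$ under $f^n$, then $\sqrt n(\widehat\delta-\delta_n)$ converges in distribution to $\sigma N$ under $(Q_n,t)$, for every $t$.*

The bound applies to a researcher who knows $Q_n$ and lacks only the labels of the units. To attain it, the usual one-step expansion only needs to be verified under the i.i.d. reference model.

## 3 Applications to random populations, networks and entropy neighborhoods

### 3.1 Random populations

In BW, the $A_i$ are i.i.d. draws from a population distribution $\pi_0$, and the target is $\int\Delta_\theta\,d\pi_0$. When $\epsilon n=c$, their influence function $h_c^{\rm BW}$ minimizes
$$\mathrm{Var}\,h(Y)+c\,\mathrm{Var}\big(\bar h(A)-\Delta(A)\big)\tag{5}$$
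subject to the constraint in (3).

Suppose the population consists of many small groups, with shares $w_j$. Members of group $j$ have the same unobservable $a_j$, where the $a_j$ are i.i.d. draws from $\pi$, independent of the shares. Thus $\pi_0$ puts mass $w_j$ on $a_j$.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Let the $A_i$ be i.i.d. from $\pi_0$ given the shares and the $a_j$, and let $\delta_n(\theta)=\int\Delta_\theta\,d\pi_0$. Suppose that $n\sum_jw_j^2\to c$ in mean and $\sqrt n\max_jw_j\to0$ in probability. Then Theorem 2 holds for all estimators, with $h_*=h_c^{\rm BW}$ and with $\sigma^2$ equal to the minimum of (5).*

The conditions hold for $\lceil1/\epsilon\rceil$ groups of equal size when $\epsilon n\to c>0$. They also hold when $\pi_0$ is a Dirichlet process with base measure $\pi/\epsilon$, since then $\mathbb E\sum w_j^2=\epsilon/(1+\epsilon)$, $\mathrm{Var}\sum w_j^2=O(\epsilon^3)$ and $\mathbb E\sum w_j^3=O(\epsilon^2)$. In this regime, a Bayesian analysis of the Dirichlet process mixture cannot lower the local asymptotic minimax risk below that of the one-step BW estimator.

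### 3.2 Minimax estimation

We now drop Assumption 2, and let $Q_n$ be unknown. Covariates may then be included in $A_i$ as well as in $Y_i$, so they can be correlated with the individual effects and dependent across units. For $c>0$, we consider two neighborhoods.

- The *network neighborhood* $\Gamma_n^{\rm net}(c)$ contains all $Q$ such that each $A_i$ has distribution $\pi$, and $A_i$ and $A_j$ are independent for all but at most $cn$ ordered pairs $i\neq j$.
- The *entropy neighborhood* $\Gamma_n^{\rm ent}(c)$ contains all $Q$ such that $2\,\mathrm{KL}(Q\|\pi^n)\le c-\log(1+c)$.

A general $Q$ has no population distribution attached to it, so we take as target the average effect in the sample,
$$\delta_n(\theta)=\frac1n\sum_{i=1}^n\Delta_\theta(A_i).$$
Any differentiable function of $\theta$ is a special case, with $\Delta_\theta$ constant in $a$. Let $\sigma_c^2$ be the minimum of
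$$F_c(h)=\mathrm{Var}\big(h(Y)-\Delta(A)\big)+c\,\mathrm{Var}\big(\bar h(A)-\Delta(A)\big)\tag{6}$$
subject to the constraint in (3). The minimizer is
$$h_c=(I+cH)^{-1}\Big\{(1+c)\,\mathbb E[\Delta(A)-\delta(\theta_*)\mid Y]+b's\Big\},$$
where the vector $b$ is determined by the constraint. When $\Delta$ is constant in $a$, (5) and (6) coincide, and $h_c=h_c^{\rm BW}$.

**Theorem 3.** *Let Assumption 1 hold, fix $c>0$, and let $\Gamma_n$ be either $\Gamma_n^{\rm net}(c)$ or $\Gamma_n^{\rm ent}(c)$. Define*
$$\mathcal R_{n,\kappa}(\widehat\delta)=\sup_{|t|\le\kappa}\ \sup_{Q\in\Gamma_n}\mathbb E_{Q,t}\min\big\{\kappa,\;n(\widehat\delta-\delta_n)^2\big\}.$$

*(i) For every sequence of estimators $\widehat\delta(Y_1,\dots,Y_n)$, $\lim_{\kappa\to\infty}\liminf_n\mathcal R_{n,\kappa}(\widehat\delta)\ge\sigma_c^2$.*

*(ii) If $\widehat\delta$ satisfies (4) with $h=h_c$, uniformly over $Q\in\Gamma_n$ and bounded $t$, then $\limsup_n\mathcal R_{n,\kappa}(\widehat\delta)\le\sigma_c^2$ for every $\kappa$.*

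For the entropy neighborhood, the uniformity in (ii) follows by contiguity from (4) under $f^n$. By Corollary 1, the same is true for the network neighborhood if Assumption 2 holds and $\widehat\delta$ is symmetric in the observations.

**A linear regression example.** Let $W=\beta X+\alpha\iota+U$ be a vector of $T$ outcomes, where $\iota$ is a vector of ones. In the reference model, $X$, $\alpha$ and $U$ are independent, $X$ is bounded, $U$ is standard normal, and $\alpha$ is centered normal with known variance $\sigma_\alpha^2$. Take $Y=(W,X)$, $A=(\alpha,X)$, and $\beta$ as the target.

The score is the sum of a within and a between component, with variances $\mathcal I_w$ and $\mathcal I_b$, which we assume positive. These components are eigenfunctions of $H$, with eigenvalues $0$ and $\lambda=T\sigma_\alpha^2/(1+T\sigma_\alpha^2)$. Hence
$$\sigma_c^2=\Big(\mathcal I_w+\frac{\mathcal I_b}{1+c\lambda}\Big)^{-1},\qquad F_c(h_{\rm MLE})=\frac{\mathcal I_w+(1+c\lambda)\,\mathcal I_b}{(\mathcal I_w+\mathcal I_b)^2},$$
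where $h_{\rm MLE}$ is the influence function of the random-effects maximum likelihood estimator. The first expression never exceeds $1/\mathcal I_w$, while the second grows linearly in $c$. The gain from accounting for dependence can thus be arbitrarily large, although no link is observed. $\square$

### 3.3 Confidence intervals

For a positive integer $c$, let $\Gamma_n^{\rm deg}(c)\subset\Gamma_n^{\rm net}(c)$ consist of those $Q$ that have a dependency graph of maximal degree at most $c$. This means that disjoint sets of units with no edge between them have independent unobservables. Let $z$ be the $1-\alpha/2$ standard normal quantile.

**Corollary 3.** *Let Assumption 1 hold and $\sigma_c>0$. Let $\widehat\delta$ satisfy (4) with $h=h_c$, uniformly over $\Gamma_n^{\rm deg}(c)$ and bounded $t$. Then $\widehat\delta\pm z\sigma_c/\sqrt n$ covers $\delta_n$ with asymptotic probability at least $1-\alpha$, uniformly over the same set. No interval of half-length $l/\sqrt n$ with $l<z\sigma_c$ has this property, whatever its center.*

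## 4 Interpreting the neighborhood size

BW relate $\epsilon$ to the power of a specification test. Our results provide three other readings.

First, by Corollary 2, $\epsilon$ is the Herfindahl index $\sum_jw_j^2$ of the hidden groups in the population. Second, for common parameters, $\epsilon n$ is the average number of sample members to whom a unit may be related. Third, the i.i.d. members of $\Gamma_n^{\rm ent}(c)$ form the BW neighborhood with $\epsilon n=c-\log(1+c)$. A researcher who keeps the entropy budget $\epsilon n=1$ but gives up independence should therefore estimate common parameters by the BW formula, with $\epsilon n$ replaced by $c\approx2.15$.

Under Assumptions 1 and 2, the data cannot settle these choices. For integer $c$, consider clusters of size $c+1$ that share an unobservable drawn from $\pi$, and i.i.d. sampling from a random population as in Corollary 2. In both cases $G_n(r)$ is asymptotically normal with mean zero and variance $(1+c)\,\mathrm{Var}\,r(A)$. By Corollary 1(ii), no test based on the shuffled sample distinguishes them with power asymptotically above its size. By Corollary 1(i), $c$ cannot be consistently estimated in either case. Reporting results over a range of values of $c$ is thus a natural response.

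## 5 Conclusion

In smooth mixture models with noisy measurements, hidden dependence and local misspecification of the mixing distribution lead to the same limit experiment. This yields exact efficiency bounds, and it identifies neighborhoods over which the minimum-MSE estimator is optimal among all estimators. The analysis holds $c$ fixed. Dependence strong enough to change the rate of convergence remains to be studied.

---

# APPENDIX

We use the following standard form of contiguity. If $(P_n)$ is contiguous to $(P_n')$, then for each $\eta>0$ there is $\eta'>0$ such that $\limsup P_n'(E_n)\le\eta'$ implies $\limsup P_n(E_n)\le\eta$. We also use the fact that weak convergence is uniform over any uniformly bounded, equicontinuous class of functions (Ranga Rao, 1962). We write $\mathbf N$ for a sequence of independent standard normal variables.

## A Proof of Theorem 1 and Corollary 1

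### A.1 Notation and intermediate lemmas

We say that a nonrandom array $(v_{nj})_{j\le n}$ in $\mathcal H$ *has limit $m$* if
$$\bar m_n:=\frac1{\sqrt n}\sum_jv_{nj}\to m,\qquad H_n:=\frac1n\sum_jv_{nj}\otimes v_{nj}\to H\ \text{ in trace norm},\qquad\max_j\frac{\|v_{nj}\|^2}n\to0 .$$
Here $n$ may run along a subsequence. A Gaussian integral gives
$$D_J(m):=\mathbb E\,\Lambda_J(m,\mathbf N)^2=\prod_{k\le J}(1-\lambda_k^2)^{-1/2}\exp\Big\{\frac{m_k^2}{1+\lambda_k}\Big\}.$$
As $J\to\infty$, $D_J$ increases to a finite continuous function $D$ on $\mathcal H$. By Dini's theorem, the convergence is uniform on compact sets.

**Lemma A1.** *If the array has limit $m$, then $\limsup_n\frac1{n!}\mathrm{per}[1+\langle v_{ni},v_{nj}\rangle]\le D(m)$.*

**Proof.** *Expansion.* Let $\xi_0,\xi_1,\dots$ be independent circular complex normal variables with $\mathbb E|\xi_k|^2=1$, and let $x_j=\sum_{k\ge1}\langle v_{nj},\psi_k\rangle\xi_k$. By Wick's formula, the permanent of the covariance matrix of a circular complex normal vector is the expected product of the squared moduli of its entries. Let $e_d$ be the elementary symmetric polynomial of degree $d$. The powers $\xi_0^l$ are orthogonal, with $\mathbb E|\xi_0|^{2l}=l!$. Hence, for $\rho\ge1$,
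$$\frac{\mathrm{per}[1+\rho^2\langle v_{ni},v_{nj}\rangle]}{n!}=\frac1{n!}\mathbb E\prod_j|\xi_0+\rho x_j|^2=\sum_{d=0}^n\rho^{2d}b_{nd},\qquad b_{nd}=\frac{(n-d)!}{n!}\,\mathbb E|e_d(x)|^2.\tag{A1}$$

*Domination.* Fix $\rho>1$ and $\bar\lambda<1$ such that $\rho^2\|H_n\|\le\bar\lambda$ for large $n$. By the arithmetic-geometric mean inequality, the product in (A1) is at most $(n^{-1}\sum_j|\xi_0+\rho x_j|^2)^n$. This average is distributed as $\sum_k\mu_kE_k$, where the $E_k$ are i.i.d. standard exponential and $\mu_0\ge\mu_1\ge\dots\ge 0$ are the eigenvalues of the finite-rank operator
$$\begin{pmatrix}1&\rho\,\bar m_n'/\sqrt n\\ \rho\,\bar m_n/\sqrt n&\rho^2H_n\end{pmatrix}\quad\text{on }\mathbb R\oplus\mathcal H .$$
We have $\mu_0\ge1$, and therefore $\sum_{k\ge1}\mu_k\le\rho^2\,\mathrm{tr}H_n$. By interlacing, $\mu_1\le\bar\lambda$. The quadratic form of the operator at $(a,h)$ is at most
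$$a^2+\frac{2\rho|a|\,\|\bar m_n\|\,\|h\|}{\sqrt n}+\bar\lambda\|h\|^2\le a^2\Big(1+\frac{\rho^2\|\bar m_n\|^2}{n(1-\bar\lambda)}\Big)+\|h\|^2,$$
so the term in parentheses bounds $\mu_0$. Using $\mathbb E E_k^l=l!$, we find that (A1) is at most
$$\sum_{l_0+l_1+\dots=n}\ \prod_k\mu_k^{l_k}\le\mu_0^n\prod_{k\ge1}\frac1{1-\mu_k}\le\exp\Big\{\frac{\rho^2(\|\bar m_n\|^2+\mathrm{tr}H_n)}{1-\bar\lambda}\Big\}.$$
This is bounded. Thus $b_{nd}\le C\rho^{-2d}$ for all $d$ and all large $n$.

*Limit of each term.* Let $p_l=n^{-l/2}\sum_jx_j^l$. By Minkowski's inequality, every $L^u$ norm of $p_l$, for $l\ge2$ and $u<\infty$, is bounded by a constant times
$$n^{-l/2}\sum_j\|v_{nj}\|^l\le\Big(\max_j\|v_{nj}\|^2/n\Big)^{(l-2)/2}\mathrm{tr}H_n .$$
So $p_2$ is bounded in every $L^u$, as is the normal variable $p_1$, and $p_l\to0$ for $l\ge3$.

Let $U_1=\sum_km_k\xi_k$ and $U_2=\sum_k\lambda_k\xi_k^2$. Then $\mathbb E|p_1-U_1|^2=\|\bar m_n-m\|^2$, and $\mathbb E|p_2-U_2|^2$ is twice the squared Hilbert-Schmidt norm of $H_n-H$. Hence $p_1\to U_1$ and $p_2\to U_2$ in every $L^u$.

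By Newton's identities, $n^{-d/2}e_d(x)$ is the coefficient of $z^d$ in $\exp\{\sum_l(-1)^{l-1}p_lz^l/l\}$, a fixed polynomial in $p_1,\dots,p_d$. It therefore converges in $L^2$ to the coefficient $\mathcal G_d$ of $\mathcal G(z)=\exp\{zU_1-z^2U_2/2\}$. It follows that $b_{nd}\to\mathbb E|\mathcal G_d|^2$.

*Summation.* By dominated convergence, (A1) at $\rho=1$ tends to $\sum_d\mathbb E|\mathcal G_d|^2$. By circular symmetry, $\mathcal G(z)$ has the same distribution for all $|z|=1$. Parseval's identity then shows that the sum equals $\mathbb E|\mathcal G(1)|^2$. Write $\sqrt2\,\xi_k=N'+iN''$ with $N',N''$ independent standard normal. Fatou's lemma gives
$$\mathbb E|\mathcal G(1)|^2\le\prod_k\mathbb E\,e^{\sqrt2m_kN'-\lambda_kN'^2/2}\;\mathbb E\,e^{\lambda_kN''^2/2}=D(m).\qquad\blacksquare$$

**Lemma A2.** *Suppose the array has limit $m$, and $1+v_{nj}\ge0$. Let $L_n=\mathrm{per}[1+v_{nj}(Y_i)]/n!$. Then, under $f^n$, $\limsup_n\mathbb EL_n^2\le D(m)$, and for every $J$*
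$$\limsup_n\mathbb E\min\big\{1,(L_n-\Lambda_J(m,Z_n))^2\big\}\le D(m)-D_J(m).$$

**Proof.** Expanding the square gives $\mathbb EL_n^2=\mathrm{per}[1+\langle v_{ni},v_{nj}\rangle]/n!$. The first claim follows from Lemma A1.

Under the distribution $L_nf^n$, the symmetric statistic $Z_n(h)$ is distributed as if the $Y_j$ were independent with distributions $(1+v_{nj})f$. For bounded $h\in\mathcal H$, its mean is $\langle\bar m_n,h\rangle$, and its variance is
$$\|h\|^2+n^{-1/2}\mathbb E[\bar m_n(Y)h(Y)^2]-\langle h,H_nh\rangle.$$
By Lindeberg's theorem, it is asymptotically normal with mean $\langle m,h\rangle$ and variance $\langle h,(I-H)h\rangle$. This extends to all $h\in\mathcal H$, because $\mathbb E[L_n|Z_n(h-h')|]\le(\mathbb EL_n^2)^{1/2}\|h-h'\|$.

By the Cramér-Wold device, $\mathbb E[L_n\varphi(Z_n)]\to\mathbb E[\Lambda_J(m,\mathbf N)\varphi(\mathbf N)]$ for every bounded continuous function $\varphi$ of the first $J$ coordinates. Also, $\mathbb E\varphi(Z_n)^2\to\mathbb E\varphi(\mathbf N)^2$. Therefore
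$$\limsup_n\mathbb E\big(L_n-\varphi(Z_n)\big)^2\le D(m)-D_J(m)+\mathbb E\big(\Lambda_J(m,\mathbf N)-\varphi(\mathbf N)\big)^2 .$$
Take $\varphi=\min\{R,\Lambda_J(m,\cdot)\}$ and let $R\to\infty$, using that $\Lambda_J(m,Z_n)$ is bounded in probability. $\blacksquare$

**Lemma A3.** *Let $(Q_n)$ be local. For each $\eta>0$ there is a compact set $\mathcal K\subset\mathcal H$ with $\limsup_nQ_n(M_n\notin\mathcal K)\le\eta$. Moreover, let $\theta_n=\theta_*+t_n/\sqrt n$ with $t_n$ bounded, and let $v_{nj}=v_{\theta_n}(A_j)$. Then*
$$\|\bar m_n-t_n's-M_n\|+\|H_n-H\|_{\rm tr}+\max_j\|v_{nj}\|^2/n\to0\quad\text{in probability.}\tag{A2}$$

**Proof.** By contiguity, we may assume that $Q_n$ satisfies (1). Applying (1) to each coordinate of a square-integrable function $w$ with values in $\mathcal H$ gives
$$\mathbb E_{Q_n}\Big\|\frac1{\sqrt n}\sum_j\big(w(A_j)-\mathbb Ew(A)\big)\Big\|^2\le C\,\mathbb E\|w(A)\|^2 .$$
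In particular, $\mathbb E_{Q_n}\sum_{k>J}\langle M_n,\psi_k\rangle^2\le C\sum_{k>J}\lambda_k$ for all $J\ge0$, so $M_n$ is tight. Next take $w=v_{\theta_n}-v$. Its mean is $f_{\theta_n}/f-1=t_n's/\sqrt n+o(n^{-1/2})$, so the first term of (A2) vanishes.

Let $\widehat\pi$ be the empirical distribution of the $A_j$, and let $S$ be a measurable set. By (1),
$$\big(\mathbb E_{Q_n}\widehat\pi(S)^2\big)^{1/2}\le\pi(S)+\big(C\pi(S)/n\big)^{1/2}.$$
We use this directly when $\pi(S)\ge1/n$, and together with $\widehat\pi(S)\le n\widehat\pi(S)^2$ otherwise. In both cases,
$$\mathbb E_{Q_n}\widehat\pi(S)\le(1+\sqrt C)^2\,\pi(S).\tag{A3}$$

Note that $\|h\otimes h-h'\otimes h'\|_{\rm tr}\le\|h-h'\|(\|h\|+\|h'\|)$. By (A3) and Assumption 2(i), we may thus replace $v_{\theta_n}$ by $v$ in the remaining terms of (A2). The last term then vanishes by (A3) and a union bound, since $n\,\pi(\|v\|^2>\eta n)\to0$ for all $\eta>0$. For the middle term, (A3) allows us to approximate $v$ in mean square by a function with finitely many values. For such a function, convergence follows from $\widehat\pi(S)\to\pi(S)$ in probability. $\blacksquare$

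### A.2 Proof of Theorem 1

Fix $\eta>0$, take $\mathcal K$ from Lemma A3, and define the compact set $\mathcal K'=\{t's+m:|t|\le\kappa,\ m\in\mathcal K\}$. Let $|t_n|\le\kappa$ be arbitrary, and abbreviate $L_n=L_{n,t_n}$ and $\Lambda_{nJ}=\Lambda_J(t_n's+M_n,Z_n)$.

Choose $\eta_n\to0$ such that the left side of (A2) is at most $\eta_n$ with probability tending to one. Let $\mathcal A_n$ be the set of configurations of the unobservables for which this holds and $M_n\in\mathcal K$. Then $\limsup_nQ_n(\mathcal A_n^c)\le\eta$.

Every sequence of configurations in $\mathcal A_n$, indexed by any subsequence, has a further subsequence along which the array has a limit $m\in\mathcal K'$. Along it, $t_n's+M_n\to m$, so $\Lambda_{nJ}-\Lambda_J(m,Z_n)\to0$ in probability under $f^n$. Applying Lemma A2 to configurations that nearly attain the suprema gives
$$\limsup_n\sup_{\mathcal A_n}\mathbb E_{f^n}L_n^2\le\sup_{\mathcal K'}D,\qquad\limsup_n\sup_{\mathcal A_n}\mathbb E_{f^n}\min\{1,(L_n-\Lambda_{nJ})^2\}\le\sup_{\mathcal K'}(D-D_J).$$
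Since $\mathbb E_{f^n}L_n=1$ for every configuration, and $t_n$ was arbitrary,
$$b_R:=\limsup_n\sup_{|t|\le\kappa}\mathbb E_n^0(L_n-R)_+\le\eta+R^{-1}\sup_{\mathcal K'}D,$$
$$a_J:=\limsup_n\sup_{|t|\le\kappa}\mathbb E_n^0\min\{1,|L_n-\Lambda_{nJ}|\}\le\eta+\sup_{\mathcal K'}(D-D_J)^{1/2}.$$
As $\eta$ is arbitrary, $a_J\to0$ and $b_R\to0$. For $R\ge1$,
$$|L_n-\min\{R,\Lambda_{nJ}\}|\le R\min\{1,|L_n-\Lambda_{nJ}|\}+(L_n-R)_+ .$$
The limit superior over $n$ in the theorem is therefore at most $Ra_J+b_R$. $\blacksquare$

### A.3 Proof of Corollary 1

*Part (i).* Since $b_R\to0$, the joint distribution of unobservables and shuffled sample is contiguous to $Q_n\otimes f^n$. For the converse, it suffices that $1/L_n$ be bounded in probability under $Q_n\otimes f^n$. We have
$$\log\Lambda_J(m,\mathbf N)=-\frac12\sum_{k\le J}\Big\{\log(1-\lambda_k)+\frac{\lambda_kN_k^2-2m_kN_k+m_k^2}{1-\lambda_k}\Big\}.$$
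This is bounded in $L^1$, uniformly over $J$ and bounded $m$. The first $J$ coordinates of $Z_n$ are asymptotically standard normal, and independent of the tight sequence $M_n$. Hence $\limsup_n\Pr(\Lambda_{nJ}\le\eta)\to0$ as $\eta\to0$, uniformly in $J$. Since $a_J\to0$, the claim follows. Mutual contiguity passes to the marginal distributions of the data.

*Part (ii).* By tightness and $\langle M_n,h\rangle=G_n(\bar h)$, $M_n$ has the same weak limit $M$ under both sequences. Fix $\eta>0$. By Theorem 1, for a suitable $\varphi=\min\{R,\Lambda_J\}$, each marginal density of the data is eventually within $\eta$, in $L^1(f^n)$, of the integral of $\varphi(t's+M_n,Z_n)$ over the unobservables. As functions of $z$, both integrals are bounded by $R$ and converge to $\mathbb E\,\varphi(t's+M,z)$ uniformly on compact sets. The $L^1$ distance between the two densities therefore has limit superior at most $2\eta$. $\blacksquare$

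## B Proof of Theorem 2 and Corollary 2

### B.1 Proof of Theorem 2

*The limit problem.* By Lemma A3, Assumption 3 and linearity in $r$, $(M_n,V_n)$ converges weakly to a centered Gaussian element $(M,V)$ of $\mathcal H\times\mathbb R$. The objective in (3) is
$$F(h)=\langle h,(I-H)h\rangle+\mathrm{Var}(\langle M,h\rangle-V).$$
It is a continuous quadratic function, and it is strongly convex because $\|H\|<1$. The constraint set is closed, affine and non-empty, so $h_*$ exists and is unique.

In model (2), let $t$ have the prior $\nu=\mathcal N(0,\tau^2I)$, independent of all other variables, and let $W=t'\nabla\delta+V$. Given $Z_1,\dots,Z_J$, $W$ is normal. Its conditional variance is the smallest variance of $W-\sum_{k\le J}h_kZ_k$, and so it is at least
$$\sigma_{(\tau)}^2=\min_{h\in\mathcal H}\big\{F(h)+\tau^2|\nabla\delta-\mathbb E[hs]|^2\big\}\le\sigma^2 .$$
The minimizers are bounded in $\tau$, and they violate the constraint by $O(1/\tau)$. Adding a linear combination of $s$ of norm $O(1/\tau)$ makes them feasible. Hence $\sigma_{(\tau)}\to\sigma$ as $\tau\to\infty$.

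*Part (i).* The claim is trivial if $\sigma=0$. Any loss is, at its continuity points, an increasing limit of bounded Lipschitz losses. After rescaling, we may thus take $\ell=1-\chi$, where $\chi$ is Lipschitz with values in $[0,1]$.

Let $d_n=\sqrt n(\widehat\delta-\delta(\theta_*))$. Fix $\kappa$ and $\eta>0$, and choose $\varphi=\min\{R,\Lambda_J\}$ such that the error in Theorem 1 is eventually below $\eta$. By Assumption 3 and dominated convergence in $t$,
$$\int_{|t|\le\kappa}\mathbb E_{Q_n,t}\,\chi\big(\sqrt n(\widehat\delta-\delta_n)\big)\,d\nu=\int_{|t|\le\kappa}\mathbb E_n^0\big[L_{n,t}\,\chi(d_n-t'\nabla\delta-V_n)\big]d\nu+o(1).$$
Under $\mathbb E_n^0$, the data are independent of the latent variables. Conditioning on the data, the right side is at most $\eta+\mathbb E_{f^n}\Psi_n(Z_n)+o(1)$, where
$$\Psi_n(z)=\sup_{x\in\mathbb R}\int_{|t|\le\kappa}\mathbb E_{Q_n}\big[\varphi(t's+M_n,z)\,\chi(x-t'\nabla\delta-V_n)\big]\,d\nu .$$

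As functions of $(M_n,V_n)$, the integrands are uniformly bounded and equicontinuous over $x\in\mathbb R$, $|t|\le\kappa$ and $z$ in a compact subset of $\mathbb R^J$. So $\Psi_n$ converges, uniformly on compact sets, to the bounded continuous function $\Psi$ obtained by substituting $(M,V)$. Thus $\mathbb E_{f^n}\Psi_n(Z_n)\to\mathbb E\Psi(\mathbf N)$.

Replacing $\varphi$ by $\Lambda_J$, and integrating over all $t$, can only increase $\Psi$. By Bayes' rule and Anderson's inequality,
$$\mathbb E\Psi(\mathbf N)\le\mathbb E\sup_x\mathbb E[\chi(x-W)\mid Z_1,\dots,Z_J]\le\mathbb E\,\chi(\sigma_{(\tau)}N).$$
Letting $\eta\to0$, we obtain
$$\limsup_n\inf_{|t|\le\kappa}\mathbb E_{Q_n,t}\,\chi\big(\sqrt n(\widehat\delta-\delta_n)\big)\le\frac{\mathbb E\,\chi(\sigma_{(\tau)}N)}{\nu(|t|\le\kappa)} .$$
Now let $\kappa\to\infty$, and then $\tau\to\infty$.

*Part (ii).* Let $h$ be a finite linear combination of the $\psi_k$, and choose $\varphi$ as above with $J$ large enough to include them. Since $\mathbb E_n^0L_{n,t}=1$, we have $\mathbb E(\Lambda_J-\varphi)(t's+M,\mathbf N)\le\eta$. Integrating a bounded continuous function of $(Z_n(h),V_n)$ against $L_{n,t}$, and letting $\eta\to0$, shows that this pair converges under $(Q_n,t)$ to $(\sum_kh_kZ_k,V)$. Hence $Z_n(h)-V_n$ is asymptotically normal, with mean $t'\mathbb E[hs]$ and variance $F(h)$.

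This extends to all $h\in\mathcal H$, by Corollary 1(i) and $\mathbb E_{f^n}Z_n(h-h')^2=\|h-h'\|^2$. Corollary 1(i) also carries (4) over to $P_{n,t}$. Therefore $\sqrt n(\widehat\delta-\delta_n)=Z_n(h_*)-t'\nabla\delta-V_n+o_P(1)$, which converges to $\sigma N$. $\blacksquare$

### B.2 Proof of Corollary 2

Let $n_j$ be the number of sampled units from group $j$, and take $r$ and $\Delta$ to be centered. Then
$$G_n(r)=\frac1{\sqrt n}\sum_jn_j\,r(a_j),\qquad V_n=\sqrt n\sum_jw_j\,\Delta(a_j).$$
The second moment of $G_n(r)$ is $\{1+(n-1)\mathbb E\sum w_j^2\}\mathrm{Var}\,r$, so (1) holds. The remainder in Assumption 3 has vanishing mean, and its variance is $n\,\mathbb E[\sum w_j^2]\,\mathrm{Var}(\Delta_{\theta_*+t/\sqrt n}-\Delta)\to0$.

Given the shares, $\sum n_j(n_j-1)$ counts ordered pairs of units in the same group. It has mean $n(n-1)\sum w_j^2$ and variance at most $2n^2\sum w_j^2+4n^3\sum w_j^3$. The sum $\sum n_jw_j$ has mean $n\sum w_j^2$ and variance at most $n\sum w_j^3$. Lastly, $\sum n_j(n_j-1)(n_j-2)$ has mean at most $n^3\sum w_j^3=o_P(n^{3/2})$. Thus, in probability,
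$$\frac1n\sum_jn_j^2\to1+c,\qquad\sum_jn_jw_j\to c,\qquad\max_j\frac{n_j}{\sqrt n}\to0 .$$
Lindeberg's theorem, applied given the shares and counts, shows that Assumption 3 holds with $q(r)=\mathrm{Var}\,r+c\,\mathrm{Var}(r-\Delta)$. The objective in (3) then equals (5). The outcomes are exchangeable given $\pi_0$, so shuffling does not change the risk of any estimator. $\blacksquare$

## C Proof of Theorem 3 and Corollary 3

By subtracting a constant, we may assume $\delta(\theta_*)=0$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ also in $L^2(\pi)$. Let $r_c=\bar h_c-\Delta$. Then
$$F_c(h)=\|h\|^2-2\langle\bar h,\Delta\rangle+\|\Delta\|^2+c\|\bar h-\Delta\|^2,\qquad\sigma_c^2=\mathbb E\,\mathrm{Var}(h_c(Y)\mid A)+(1+c)\|r_c\|^2 .$$
The first-order condition is
$$\langle h_c,k\rangle-\langle\bar k,\Delta\rangle+c\langle\bar k,r_c\rangle=0\quad\text{for all }k\in\mathcal H\text{ with }\mathbb E[ks]=0.\tag{A4}$$

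### C.1 Lower bound

We prove that, for every loss $\ell$, the local asymptotic minimax risk is at least $\mathbb E\ell(\sigma_cN)$. As before, it suffices to treat bounded Lipschitz losses.

*An auxiliary model.* Take a finite partition of the space of unobservables into cells of positive probability, and $p\in(0,1)$. Let $B$ be a random cell, drawn according to $\pi$. Given $B=b$, draw $A$ from $p\,\pi(\cdot\mid b)+(1-p)\pi$. Then $A$ has distribution $\pi$. We will specify a joint distribution of $B_1,\dots,B_n$, and draw the $A_i$ independently given these cells.

The distribution $g_\theta^B(\cdot\mid b)$ of $Y$ given $B=b$ satisfies
$$(1-p)f_\theta\le g_\theta^B(\cdot\mid b)\le f_\theta/\pi(b).$$
Its density with respect to $f$ is continuous at $\theta_*$ in $L^1(f)$, by Assumption 1(ii). The upper bound and Assumption 1(i) strengthen this to continuity in $L^2(f)$. The lower bound implies Assumption 2(ii). Hence the model with unobservable $B$ satisfies Assumptions 1 and 2, with the same $f_\theta$.

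For centered $r$, let $\Pi r$ be $p$ times the conditional expectation of $r$ given the partition. The operator $\Pi$ is self-adjoint, and $\mathbb E[r(A)\mid B]$ is the value of $\Pi r$ on $B$. We identify functions of $B$ with functions that are constant on cells.

*Least favorable distributions.* We construct local sequences for the $B_i$ such that, for centered functions $r$ of $B$, $G_n(r)$ is asymptotically centered normal with variance $\|r\|^2+c'\|Pr\|^2$. Here $c'\le c$ is arbitrarily close to $c$, and $P$ is an orthogonal projection with $P\Pi r_c=\Pi r_c$.

For the network neighborhood, let $d=\lceil c\rceil$. Form $\lfloor cn/(d(d+1))\rfloor$ groups of $d+1$ units, and leave the other units as singletons. Members of a group share $B$, and groups are independent. The implied distribution of the $A_i$ is in $\Gamma_n^{\rm net}(c)$, and in $\Gamma_n^{\rm deg}(c)$ if $c$ is an integer. The central limit theorem gives the claim, with $c'=c$ and $P=I$.

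For the entropy neighborhood, if $\Pi r_c=0$ we use i.i.d. cells and $P=0$. Otherwise, let $u=\Pi r_c/\|\Pi r_c\|$, let $P$ project on $u$, and fix $c'\in(0,c)$. Give the $B_i$ a density, relative to i.i.d. sampling, proportional to
$$\exp\Big\{\frac{c'}{2(1+c')}\min\{R_n,G_n(u)^2\}\Big\}.$$
By the central limit theorem and a diagonal argument, we can let $R_n\to\infty$ so slowly that the normalizing constant tends to $\sqrt{1+c'}$ and twice the relative entropy tends to $c'-\log(1+c')$. Under i.i.d. sampling, the density then converges weakly to a variable with mean one. Le Cam's first and third lemmas give contiguity and the claimed limit. Passing from the $B_i$ to the $A_i$ cannot increase relative entropy, so the implied distribution is eventually in $\Gamma_n^{\rm ent}(c)$.

*The bound in the auxiliary model.* Let $\delta_n^B(\theta)=n^{-1}\sum_i\mathbb E[\Delta_\theta(A_i)\mid B_i]$. This target satisfies Assumption 3 with $V_n=G_n(\Pi\Delta)$. The objective in (3) becomes
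$$F^B(h)=\|h\|^2-2\langle\Pi\bar h,\Pi\Delta\rangle+\|\Pi\Delta\|^2+c'\|P\Pi(\bar h-\Delta)\|^2 .$$
Let $\zeta=\Delta-\Pi^2\Delta+c'\Pi^2r_c-c\,r_c$. For $k$ with $\mathbb E[ks]=0$, expanding the squares and using (A4) and $\|\bar k\|\le\|k\|$ gives
$$F^B(h_c+k)\ge F^B(h_c)+2\langle\bar k,\zeta\rangle+\|k\|^2\ge F^B(h_c)-\|\zeta\|^2 .$$
So the constrained minimum $\sigma_B^2$ is at least $F^B(h_c)-\|\zeta\|^2$.

*Return to the original model.* The neighborhoods and the target are invariant under permutations of the units. The worst-case risk of any estimator is therefore at least its risk, under the distribution just constructed, when it is applied to the shuffled sample.

The $A_i$ are independent given the cells, and the cell frequencies converge in probability. Hence $n\,\mathbb E(\delta_n-\delta_n^B)^2\to\|\Delta\|^2-\|\Pi\Delta\|^2$, uniformly over bounded $t$. By Theorem 2, the local asymptotic minimax risk is at least
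$$\mathbb E\,\ell(\sigma_BN)-\mathrm{Lip}(\ell)\big(\|\Delta\|^2-\|\Pi\Delta\|^2\big)^{1/2}.$$
Refine the partition along a generating sequence, and let $p\to1$ and $c'\to c$. Then $\Pi$ converges strongly to the identity on centered functions, so $\zeta\to0$ and $F^B(h_c)\to\sigma_c^2$. This proves the claim. Part (i) of Theorem 3 follows by taking $\ell(x)=\min\{\kappa_0,x^2\}$ and letting $\kappa_0\to\infty$. $\blacksquare$

### C.2 Upper bound

Take arbitrary $Q_n\in\Gamma_n$ and $\theta_n=\theta_*+t_n/\sqrt n$ with $|t_n|\le\kappa$.

*Truncation.* Let $\tilde h_n=h_c\mathbf 1\{|h_c|\le\sqrt n\}$. Since $h_c\in L^2(f)$, the quantities $nf(|h_c|>\sqrt n)$, $\sqrt n\,\mathbb E\tilde h_n$ and $n^{-1}\mathbb E\tilde h_n^4$ tend to zero. Let $\mathbb E_{\theta_n}$ denote expectation in the reference model at $\theta_n$. Assumption 1(i) gives $|\mathbb E_{\theta_n}\phi-\mathbb E\phi|\le Cn^{-1/2}(\mathbb E\phi^2)^{1/2}$ for all $\phi\in L^2(f)$. Together with the expansion in that assumption, this yields
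$$nf_{\theta_n}(|h_c|>\sqrt n)\to0,\qquad\sqrt n\,\mathbb E_{\theta_n}\tilde h_n=t_n'\nabla\delta+o(1),\qquad\mathbb E_{\theta_n}(\tilde h_n-h')^2\to\mathbb E(h_c-h')^2\tag{A5}$$
for every bounded $h'$.

By the first limit, $h_c(Y_i)=\tilde h_n(Y_i)$ for all $i$ with probability tending to one. This uses a union bound and, for the entropy neighborhood, contiguity. By (4) and the second limit, $\sqrt n(\widehat\delta-\delta_n)=S_n+o_P(1)$, where
$$S_n=\frac1{\sqrt n}\sum_i\Big\{\tilde h_n(Y_i)-\mathbb E_{\theta_n}\tilde h_n-\Delta_{\theta_n}(A_i)+\delta(\theta_n)\Big\}.$$

Let $r_n(a)$ and $\omega_n(a)$ be the mean and variance of a summand given $A_i=a$. For bounded $h'$, Assumption 1(ii) shows that its conditional mean and standard deviation under $\theta_n$ converge in $L^2(\pi)$. The third limit in (A5) and the triangle inequality then give $r_n\to r_c$ in $L^2(\pi)$, and $\omega_n\to\mathrm{Var}(h_c\mid A=\cdot)$ in $L^1(\pi)$. By conditional independence,
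$$\mathbb E_{Q_n,t_n}[S_n^2\mid A_1,\dots,A_n]=\frac1n\sum_i\omega_n(A_i)+G_n(r_n)^2.\tag{A6}$$

*Network neighborhood.* Each dependent pair contributes a covariance of at most $\|r_n\|^2$. The expectation of (A6) is therefore at most $\mathbb E\,\omega_n(A)+(1+c)\|r_n\|^2$, which tends to $\sigma_c^2$.

*Entropy neighborhood.* Under $\pi^n$, and by contiguity under $Q_n$, (A6) equals $\mathbb E\,\mathrm{Var}(h_c\mid A)+G_n(r_c)^2+o_P(1)$. By Jensen's inequality,
$$\limsup_n\mathbb E_{Q_n,t_n}\min\{\kappa,S_n^2\}\le\mathbb E\,\mathrm{Var}(h_c\mid A)+\limsup_n\mathbb E_{Q_n}\min\{\kappa,G_n(r_c)^2\}.$$
If $r_c=0$ we are done. Otherwise, let $X_n=\min\{\kappa,G_n(r_c)^2\}/\|r_c\|^2$. The Donsker-Varadhan inequality and the central limit theorem give
$$\frac{c\,\mathbb E_{Q_n}X_n}{2(1+c)}\le\mathrm{KL}(Q_n\|\pi^n)+\log\mathbb E_{\pi^n}\exp\Big\{\frac{c\,X_n}{2(1+c)}\Big\}\le\frac{c-\log(1+c)}2+\frac{\log(1+c)}2+o(1).$$
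Thus $\limsup_n\mathbb E_{Q_n}X_n\le1+c$, which proves part (ii) of Theorem 3. $\blacksquare$

### C.3 Proof of Corollary 3

The summands of $S_n$ have the same dependency graph as the $A_i$. Replace $\tilde h_n$ and $\Delta_{\theta_n}$ by fixed bounded functions close to $h_c$ and $\Delta$, and recenter. By (A5) and the degree bound, this changes $S_n$ by an asymptotically arbitrarily small amount in mean square.

A centered sum of uniformly bounded variables with a dependency graph of bounded degree, divided by $\sqrt n$, is asymptotically normal whenever its variance converges (Baldi and Rinott, 1989; the case of a zero limit is trivial). With the variance bound of Section C.2, every subsequential weak limit of $S_n$ is therefore centered normal with variance at most $\sigma_c^2$. This gives coverage.

For the last claim, apply Section C.1 with $\ell(x)=\mathbf 1\{|x|>l\}$. The worst-case probability of non-coverage is asymptotically at least $\Pr(\sigma_c|N|>l)>\alpha$. $\blacksquare$
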